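# The Size and Shape of the Identified Set in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameters of Latent Dirichlet Allocation are set-identified, and a prior-robust analysis reports the range of posterior means that this permits. This paper asks what that range looks like when the default Dirichlet priors are correct. Suppose there are $K$ topics, $D$ documents and $V$ terms, with hyperparameters $\alpha$ and $\eta$, and let $\delta=(K/D)^{1/\alpha}+(K/V)^{1/\eta}$. We show that, up to logarithmic factors, the identified set determines topic compositions to accuracy $\delta$, but the worst topic only to accuracy $\min\{1,K\delta\}$. We also find the distance from the true Herfindahl index of topic concentration to each end of its range. When $K\delta$ is large, both the truth and the default posterior mean lie at the bottom of the range. In the same regime, the coefficient of the index on an unrelated covariate ranges over many standard deviations on both sides of zero. The conclusions about posterior means hold for documents of any length.

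Keywords: Text as Data, Latent Dirichlet Allocation, Non-negative Matrix Factorization, Robust Bayes, Set-Identification, Random Polytopes.

# 1 INTRODUCTION

Empirical work with text often starts by summarizing each document as a vector of topic shares. The usual tool is the Latent Dirichlet Allocation (LDA) of Blei, Ng and Jordan (2003). Its likelihood depends on the topics $B$ and the shares $\Theta$ only through the product $B\Theta$, and this product can have many non-negative factorizations.

Ke, Montiel Olea and Nesbit (henceforth KMN) therefore propose reporting the range of posterior means of a functional over all priors that agree on the distribution of $B\Theta$.[1] They apply this proposal to the Federal Open Market Committee (FOMC) transcripts studied by Hansen, McMahon and Prat (2018), and make two findings. The default estimate of the Herfindahl index of topic concentration tends to lie near the lower end of its range. And the range for the effect of transparency on that index contains both signs.

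The first finding invites the reading that Dirichlet priors push the estimates toward evenly spread topics. To judge that reading one needs a benchmark. This paper asks: *if the Dirichlet priors are exactly right, how wide is the robust range, and where in it is the truth?* The answer is governed by

$$a=(K/D)^{1/\alpha},\qquad b=(K/V)^{1/\eta},\qquad \delta=a+b. \tag{1}$$

In this introduction, all orders are up to logarithmic factors.

Our first result gives the size of the identified set. Its radius is $\delta$ for topic compositions, so it is small as soon as $D$ and $V$ are large multiples of $K$. Its radius for the worst topic is $\min\{1,K\delta\}$. Determining every topic therefore takes $K^{1+\alpha}$ documents and $K^{1+\eta}$ terms.

Our second result locates the truth. The average Herfindahl index can be lowered by $b/K$. It can be raised by $a/K$ when $K\delta$ is small, and by $\delta^2$ when $K\delta$ is large. So in a corpus below either threshold, the truth is at the bottom of the range.

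Our third result concerns a regression of the index on a covariate unrelated to the text. Above the two thresholds, the range of the coefficient is negligible relative to its standard deviation. Below either one, it extends many standard deviations in both directions. Thus both patterns reported by KMN arise under correct specification.

Most earlier work on the factorization problem asks whether the solution is unique (Donoho and Stodden, 2004; Laurberg et al., 2008; Huang, Sidiropoulos and Swami, 2014; Krone and Kubjas, 2021). Uniqueness requires zeros in the factors, and Dirichlet draws have none. The closest quantitative results concern one selected solution. Chen et al. (2023) analyze an estimator based on volume minimization, with $K$ and $V$ fixed, and show that random compositions satisfy an approximate "sufficiently scattered" condition. Najafi et al. (2021) show that on the order of $K^2\log K$ uniform points suffice for the smallest enclosing simplex to be accurate in total variation. Our upper bounds cover all factorizations at once, for any fixed $\alpha$ and $\eta$, and come with matching lower bounds. To our knowledge, neither the size of the set as $K$ grows nor the position of the truth in it was known.[2]

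Section 2 sets out the model. Section 3 measures the identified set, and Section 4 studies the range of posterior means. Section 5 describes the factorizations behind the lower bounds. Section 6 returns to the FOMC example, and Section 7 concludes. Proofs are in the Supplementary Material.

[1] References to KMN are to their working paper, *A Robust Machine Learning Algorithm for Text Analysis*. A revised version appeared in 2024.

[2] Henry, Kitamura and Salanié (2014) and Adams (2016) describe identified sets of mixture models by systems of inequalities. A separate literature recovers topics by treating the form of the distribution of compositions as known (Anandkumar et al., 2012; Nguyen, 2015). The robust analyst studied here does not use that knowledge, even though it happens to be correct.

NOTATION: The vector of ones is $\mathbf 1$, the $k$-th coordinate vector is $e_k$, and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between vectors are entrywise. Positive constants $c$ and $C$ may change from line to line and do not depend on $K$, $V$ or $D$.

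# 2 STATISTICAL MODEL

Fix $\alpha,\eta>0$. The topics $B=(\beta_1,\dots,\beta_K)$ are symmetric Dirichlet$(\eta)$ vectors in $\mathbb R^V$. The compositions $\Theta=(\theta_1,\dots,\theta_D)$ are symmetric Dirichlet$(\alpha)$ vectors in $\mathbb R^K$. All are independent. Document $d$ consists of $N_d$ independent words drawn from column $d$ of $P=B\Theta$, and $\mathcal C$ denotes the corpus. Probabilities refer to this joint distribution.

It is convenient to generate the parameters from a $V\times K$ matrix $X$ and a $K\times D$ matrix $Y$ of independent Gamma variables with mean one and shapes $\eta$ and $\alpha$, respectively. Dividing each column by its sum gives $B$ and $\Theta$. We write $x_t$ for row $t$ of $X$ and $y_d$ for column $d$ of $Y$, both viewed as vectors in $\mathbb R^K$.

The identified set is

$$\mathcal I(P)=\{(B',\Theta'):\ B'\in\mathbb R^{V\times K}\text{ and }\Theta'\in\mathbb R^{K\times D}\text{ are column stochastic, and } B'\Theta'=P\}.$$

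Most of our results use the following asymptotic regime.

**Assumption 1.** *$K\to\infty$, and $K^{1+\chi}\le V,D\le K^{1/\chi}$ for a fixed $\chi>0$.*

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(K^{-m})$ for every $m$. Put $L=\log K$. We write $U\lesssim\varphi$ if $|U|\le L^C\varphi$ w.o.p. for some $C$, and $U\gtrsim\varphi$ if $U\ge L^{-C}\varphi$ w.o.p. for some $C$. We write $U\approx\varphi$ if both hold.

# 3 IDENTIFICATION

We measure $\mathcal I(P)$ by two radii around the truth. With $\iota$ ranging over permutations of the topic labels, let

$$\rho_\Theta=\max_{\mathcal I(P)}\ \min_\iota\ \frac1D\sum_{d,k}|\theta'_{\iota(k),d}-\theta_{k,d}|,\qquad \rho_B=\max_{\mathcal I(P)}\ \min_\iota\ \max_k\|\beta'_{\iota(k)}-\beta_k\|_1 .$$

**Theorem 1.**

*(i) There is $C=C(\alpha,\eta)$ such that, for all $K\ge2$ and $V,D\ge CK$, with probability at least $1-e^{-K}$,*
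$$\rho_\Theta\le C\delta\qquad\text{and}\qquad\rho_B\le CK\delta .$$

*(ii) Under Assumption 1, $\rho_\Theta\approx\delta$ and $\rho_B\approx\min\{1,K\delta\}$.*

*Proof.* See Sections A.1 and A.3 of the Supplementary Material. □

To see where these rates come from, start with two topics. The documents lie on the segment joining the topics, and an endpoint can move inward until it meets the nearest document. That distance is of order $D^{-1/\alpha}$. It can move outward until some term receives probability zero, a distance of order $V^{-1/\eta}$.

With $K$ topics, the segment becomes a simplex. A facet that moves inward can also tilt, and tilting lets it avoid about $K$ documents. It is thus stopped by roughly the $K$-th nearest document, which explains the rate $(K/D)^{1/\alpha}$. The additional factor $K$ in $\rho_B$ arises because the room gained at all $K$ facets can be used to move a single vertex.

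# 4 PRIOR ROBUST BAYESIAN ANALYSIS

For a continuous functional $\lambda$, define the distances from the truth to the two ends of its identified range:

$$G^-(\lambda)=\lambda(B,\Theta)-\min_{\mathcal I(P)}\lambda,\qquad G^+(\lambda)=\max_{\mathcal I(P)}\lambda-\lambda(B,\Theta).$$

Let $\pi_P$ be the distribution of $P$ under the model of Section 2. Following KMN, consider all priors on $(B,\Theta)$ that induce $\pi_P$. In any finite sample, the smallest and largest posterior means over this class are the posterior expectations of $\min_{\mathcal I(P)}\lambda$ and $\max_{\mathcal I(P)}\lambda$.[3] Writing $\hat\lambda=\mathbb E[\lambda\mid\mathcal C]$ for the default posterior mean, the robust range is therefore

$$\Big[\ \hat\lambda-\mathbb E[G^-(\lambda)\mid\mathcal C],\ \ \hat\lambda+\mathbb E[G^+(\lambda)\mid\mathcal C]\ \Big]. \tag{2}$$

Our first functional is the Herfindahl index $H_d=\|\theta_d\|^2$ and its average $H=D^{-1}\sum_dH_d$. Both are of order $1/K$ at the truth.

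[3] This is due to Giacomini and Kitagawa (2021). It is Step 1 in the proof of KMN's Theorem 2.

**Theorem 2.** *Under Assumption 1, there are constants $c$ and $C$ such that:*

*(i) $G^-(H)\approx b/K$.*

*(ii) If $K\delta\le c$, then $G^+(H)\approx a/K$.*

*(iii) If $K\delta\ge L^C$, then $G^+(H)\approx\delta^2$.*

*(iv) For every document, $\max_{\mathcal I(P)}H_d\gtrsim\delta^2$, whereas $H_d\le C/K$ w.o.p.*

*The upper bounds in (i)–(iii) hold without logarithmic factors.*

*Proof.* See Section A.4 of the Supplementary Material. □

The asymmetry has a simple source. Lowering the average index requires enlarging the topic simplex, and only the vocabulary limits that. Raising it can be done in two ways. One can shrink the simplex, which gains $a/K$. Or one can turn a single topic into a background topic that takes a share of about $\delta$ from a typical document, which gains $\delta^2$. The second operation has no counterpart in the downward direction. When $K\delta$ is large it dominates, and $G^-(H)/G^+(H)\lesssim1/(K\delta)$.

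Our second functional is a regression coefficient. A least squares slope in a regression of $H_d$ on a constant and fixed covariates has the form

$$\lambda_w=\sum_dw_dH_d,\qquad \sum_dw_d=0.$$

We assume that $w\ne0$ is nonrandom and that $\|w\|_\infty\le K^{-1/2}\|w\|$. Under Assumption 1, this holds for a difference in means between two groups of comparable size. The covariates have no effect in our model, so $\lambda_w$ has mean zero. By the Dirichlet moment formulas, its variance is

$$\sigma_w^2=\frac{2\alpha(\alpha+1)(K-1)}{(K\alpha+1)^2(K\alpha+2)(K\alpha+3)}\,\|w\|^2, \tag{3}$$

which is of order $K^{-3}\|w\|^2$.

**Theorem 3.** *Under Assumption 1, $\lambda_w\lesssim\sigma_w$. For either choice of sign,*

$$\frac{G^\pm(\lambda_w)}{\sigma_w}\gtrsim\min\{K\delta,\sqrt K\}\qquad\text{and}\qquad\frac{G^\pm(\lambda_w)}{\sigma_w}\lesssim K\delta+(K\delta)^2 .$$

*In particular, $G^\pm(\lambda_w)\approx K\delta\,\sigma_w$ when $K\delta\le1$.*

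*Proof.* See Section A.5 of the Supplementary Material. □

These statements about the identified set carry over to the range of posterior means.

**Corollary 4.** *For arbitrary document lengths $N_1,\dots,N_D$, the bounds in Theorems 2 and 3 remain true when each random quantity is replaced by its conditional expectation given $\mathcal C$. In particular, they describe the distances from the default posterior mean to the two ends of the range (2).*

*Proof.* See Section A.6 of the Supplementary Material. □

# 5 CONSTRUCTING EQUIVALENT FACTORIZATIONS

The lower bounds come from explicit elements of $\mathcal I(P)$. The constructions start from the true parameters, so they are tools for proof and not estimators.

## 5.1 Moving away from the boundary

The true $\Theta$ has a few extremely small entries, and these block most perturbations. Algorithm 1 raises all of them at once. For each topic it adds up the centered documents in which that topic is rare, and tilts the corresponding facet along this sum.[4]

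**Algorithm 1** Raising the smallest entries (document version)

1. Given $\tau>0$, set $h=6\tau$, $p=\mathbb P(Y_{1,1}\le h)$, and $z_{k,d}=1\{Y_{k,d}\le h\}-p$.
2. Let $U$ be the matrix $\sum_dz_d(y_d-\mathbf 1)^\top$ with its diagonal set to zero.
3. Set $F=(\alpha h/K)\,\Pi U\Pi$ and $R=\mathbf 1\mathbf 1^\top/K+(1+\tau)(\Pi+F)$.
4. Return $(B^\circ,\Theta^\circ)=(BR^{-1},R\Theta)$.

The *term version* applies steps 1–3 to the vectors $x_t$, with $\eta$ in place of $\alpha$, and uses the resulting matrix as $R^{-\top}$. The document version works for $\tau$ up to $a$, and the term version for $\tau$ up to $b$, apart from logarithmic factors. In both cases every entry of $\Theta^\circ$ is at least $\tau/(2K)$.

[4] This is the outer-product rule of Hopfield (1982). Its analysis by separating signal from crosstalk is in the spirit of McEliece et al. (1987).

## 5.2 Creating a background topic

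Choose a topic $k$ and a number $\varepsilon>0$, and put $u=(K-1)\varepsilon$. For $j\ne k$, define

$$\beta_k'=\frac{\beta_k^\circ+\varepsilon\sum_{i\ne k}\beta_i^\circ}{1+u},\quad\ \beta'_j=\beta_j^\circ,\quad\ \theta'_{k,d}=(1+u)\theta^\circ_{k,d},\quad\ \theta'_{j,d}=\theta^\circ_{j,d}-\varepsilon\theta^\circ_{k,d}. \tag{4}$$

This preserves the product and all column sums. Each of the other topics gives up a relative amount of order $\varepsilon$, while the share of topic $k$ grows by a relative amount of order $K\varepsilon$.

# 6 ILLUSTRATION

Write $D=K^{1+\alpha x}$ and $V=K^{1+\eta y}$ with fixed $x,y>0$, so that $a=K^{-x}$ and $b=K^{-y}$. Topic compositions are asymptotically determined for all such $x$ and $y$. Table 1 collects the other conclusions.

| Regime | Every topic determined | Width of range of $H$, relative to $H$ | Position of the truth and of $\hat H$ | Width of range of $\lambda_w$, relative to $\sigma_w$ |
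|---|---|---|---|---|
| $\min\{x,y\}<1/2$ | No | Diverges | Bottom | Diverges |
| $1/2<\min\{x,y\}<1$ | No | Vanishes | Bottom | Diverges |
| $1<x<y$ | Yes | Vanishes | Bottom | Vanishes |
| $1<y<x$ | Yes | Vanishes | Top | Vanishes |

Table 1: Consequences of Theorems 1–3 and Corollary 4.

KMN use $K=40$, $D=148$, $V\ge6{,}000$, $\alpha=1.25$ and $\eta=0.025$. These values give $a\simeq0.35$, $b<10^{-87}$ and $x\simeq0.28$, which corresponds to the first row. The two thresholds for the number of documents are $K^{1+\alpha/2}\simeq400$ and $K^{1+\alpha}\simeq4{,}000$. The first row describes a wide band for the Herfindahl index, a default estimate at its lower edge, and a coefficient of either sign. This is the pattern that KMN report.

The comparison is only qualitative. Our constants depend on $\alpha$ and $\eta$, and we do not claim numerical accuracy at $K=40$. KMN also evaluate the index at the posterior mean of $\Theta$, approximate the range by repeated local optimization, and include a control computed from the text.

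# 7 CONCLUSION

This paper described the identified set of LDA under the model's own priors. A number of documents and terms proportional to $K$ nearly determines the topic compositions. Determining every topic, or determining a null regression coefficient to within its standard deviation, takes about $K^{1+\alpha}$ documents and $K^{1+\eta}$ terms. Below these thresholds, a correctly specified posterior mean of the Herfindahl index lies at the bottom of the robust range. Its position there is therefore not, by itself, evidence against the prior.

Some cases remain open. We have not determined the logarithmic factors, the order of $G^+(H)$ when $c<K\delta<L^C$, or the exact order of $G^\pm(\lambda_w)$ when $K\delta$ is large. Hyperparameters that shrink with $K$ are also outside our results.

# A Supplementary Material

Almost surely $P$ has rank $K$. The elements of $\mathcal I(P)$ are then exactly the pairs $(BQ,R\Theta)$ with

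$$R=Q^{-1},\qquad\mathbf 1^\top Q=\mathbf 1^\top R=\mathbf 1^\top,\qquad BQ\ge0,\qquad R\Theta\ge0.$$

Let $q_k$ be the columns of $Q$ and $r_k$ the rows of $R$. Put $s=R\mathbf 1$ and $\Delta=R-I$. Then

$$r_k\cdot q_j=1\{j=k\},\qquad\mathbf 1\cdot q_k=1,\qquad\sum_kr_k=\mathbf 1,\qquad\sum_ks_k=K.$$

Relabeling topics permutes the pairs $(q_k,r_k)$.

Let $\mu$ be the vector of column means of $X$ and $M=\operatorname{diag}(\mu)$, so that $B=XM^{-1}/V$. Let $\xi_d=K\theta_d-\mathbf 1$. There is $c>0$ such that, for every unit vector $v$,

$$\mathbb Ee^{c|v\cdot(x_t-\mathbf 1)|}\le2,\qquad\mathbb Ee^{c|v\cdot(y_d-\mathbf 1)|}\le2,\qquad\mathbb Ee^{c|v\cdot\xi_d|}\le2. \tag{5}$$

The first two bounds follow from the Gamma moment generating function. For the third, write $\Pi y_d=\bar y_d\,\xi_d$, where the mean entry $\bar y_d$ is independent of $\xi_d$ and has expectation one, and apply Jensen's inequality.

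We also use the following standard *net bound*. There is a set of at most $5^K$ unit vectors on which every seminorm on $\mathbb R^K$ attains at least half of its maximum over the unit sphere.

## A.1 Proof of Theorem 1(i)

**Lemma 5.** *Let $\gamma_1,\gamma_2,\dots$ be i.i.d. Gamma variables with mean one and fixed shape. For a unit vector $v$ of any dimension, put $S(v)=\sum_jv_j(\gamma_j-1)$.*

*(a) There is $c_0\in(0,1]$ such that $\mathbb P(S(v)<-c_0)>c_0$ for all $v$.*

*(b) For each $\varepsilon>0$ there is $c_1\in(0,1]$ such that $\mathbb P(S(v)<-1-c_1)>c_1$ whenever $\min_j\|v-e_j\|\ge\varepsilon$.*

*Proof.* Take any sequence of unit vectors $v^n$. Order the coordinates by decreasing absolute value and pad with zeros. Along a subsequence, $v^n$ converges coordinatewise to some $v\in\ell^2$.

Choose $J_n\to\infty$ slowly enough that the first $J_n$ coordinates of $v^n$ converge to $v$ in $\ell^2$. The other coordinates are at most $J_n^{-1/2}$ in absolute value. By the Lindeberg theorem, $S(v^n)$ converges in law to

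$$S=\sum_jv_j(\gamma_j-1)+Z,$$

where $Z$ is an independent centered normal variable with variance $(1-\|v\|^2)\operatorname{Var}\gamma_1$.

If (a) were false, the portmanteau theorem would give such a limit with $S\ge0$ almost surely. This is impossible, since $S$ is centered and has positive variance.

If (b) were false, we would obtain a limit with $S\ge-1$ almost surely. A sum of two independent variables is bounded below only if both are. Hence $Z=0$, $\|v\|=1$ and $v\ge0$. For each $J$, the sum of the first $J$ terms comes arbitrarily close to $-\sum_{j\le J}v_j$ with positive probability. Independently, the centered remainder is non-positive with positive probability. So $\sum_jv_j\le1=\sum_jv_j^2$, which forces $v=e_1$. Then $\|v^n-e_1\|\to0$, a contradiction. □

For $v\in\mathbb R^K$, define $\phi(v)=\min_j\|v-(\mathbf 1\cdot v)e_j\|$. The next lemma is a quantitative form of the sufficiently scattered condition of Huang, Sidiropoulos and Swami (2014). Combining small-ball estimates with Vapnik–Chervonenkis bounds is a familiar device for random polytopes; see Guédon et al. (2022).

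**Lemma 6.** *There are constants $c\in(0,1]$, $C$ and $C_0$ with the following property. If $V,D\ge C_0K$, then $a'=Ca$ and $b'=Cb$ are at most $1/10$. Moreover, with probability at least $1-e^{-K}/2$, for all $q,r\in\mathbb R^K$,*

$$Bq\ge0\ \Longrightarrow\ \|q\|+c\,\phi(q)\le(1+b')\,\mathbf 1\cdot q, \tag{6}$$

$$\Theta^\top r\ge0\ \Longrightarrow\ \|r\|+c\,\phi(r)\le(1+a')\,\mathbf 1\cdot r. \tag{7}$$

*Proof.* We prove (6). The proof of (7) is the same, with $Y^\top$ in place of $X$ and $M=I$.

STEP 1: Take $c_0$ from Lemma 5(a), set $\varepsilon=c_0/32$, and take $c_1$ from Lemma 5(b). Let $n=C_1K$ for a large integer $C_1$. Consider four events:

- (E1) $\|\mu-\mathbf 1\|\le\min\{c_0,c_1\}/4$.
- (E2) Each column of $X$ has at least $n$ entries below $h=C_2b$.
- (E3) For each unit vector $v$ with $\min_j\|v-e_j\|\ge\varepsilon$, some row satisfies $v\cdot(x_t-\mathbf 1)<-1-c_1$.
- (E4) For each $j$ and each $f$ with $f_j=0$, one of the $n$ rows with the smallest $j$-th entry satisfies $f\cdot(x_t-\mathbf 1)\le-c_0\|f\|$.

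By (5), Bernstein's inequality for sub-exponential variables, and the net bound, (E1) fails with probability at most $2\cdot5^Ke^{-cV}$.

We have $\mathbb P(X_{1,1}\le h)\ge ch^\eta$ for $h\le1$. Choose $C_2$ so that $V\,\mathbb P(X_{1,1}\le h)\ge2n$, with $C_0$ large enough that $h\le1/8$. By Chernoff's bound, (E2) fails with probability at most $Ke^{-n/4}$.

For (E3) and (E4) we use the following result of Blumer et al. (1989). Given $n\ge\max\{8/p,K+1\}$ i.i.d. points in $\mathbb R^K$, the probability that some half-space of probability greater than $p$ contains none of them is at most

$$2\,\big(2en/(K+1)\big)^{K+1}\,2^{-pn/2}.$$

For (E3), apply it to the first $n$ rows. For (E4), first condition on column $j$, which leaves the other entries of the selected rows i.i.d. Lemma 5 supplies $p$ in both cases. If $C_1$ is large, all four events hold with probability at least $1-e^{-K}/4$.

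STEP 2: Let $Bq\ge0$ with $q\ne0$. Rescale so that $v=M^{-1}q$ is a unit vector. Then $Xv\ge0$.

Suppose first that $\min_j\|v-e_j\|\ge\varepsilon$. By (E3), $\mathbf 1\cdot v>1+c_1$. By (E1),

$$\mathbf 1\cdot q=\mu\cdot v\ge1+3c_1/4,\qquad\|q\|\le1+c_1/4.$$

Since $\phi(q)\le2\,\mathbf 1\cdot q$, inequality (6) holds for small $c$.

STEP 3: Otherwise $v=v_je_j+f$ for some $j$, with $f_j=0$, $\|f\|\le\varepsilon$ and $v_j\in[1/2,1]$. The row provided by (E2) and (E4) gives $0\le h+\mathbf 1\cdot f-c_0\|f\|$. Hence

$$\vartheta:=\mathbf 1\cdot q-q_j=\mu\cdot f\ge\tfrac34c_0\|f\|-h.$$

Since $q_j\ge1/4$ and $\|Mf\|\le2\|f\|$,

$$\|q\|\le q_j+8\|f\|^2\le q_j+\tfrac14c_0\|f\|,\qquad\phi(q)\le|\vartheta|+2\|f\|\le\vartheta+2h+2\|f\|.$$

For $c\le c_0/8$, these inequalities give

$$\|q\|+c\,\phi(q)-\mathbf 1\cdot q\le\big[\tfrac14c_0+2c-\tfrac34(1-c)c_0\big]\|f\|+(1+c)h\le2h.$$

Finally, $\mathbf 1\cdot q\ge1/4-h\ge1/8$, so $2h\le16h\,\mathbf 1\cdot q$. This proves (6). Enlarging $C_0$ ensures $a',b'\le1/10$. □

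**Lemma 7.** *If (6) and (7) hold, every element of $\mathcal I(P)$ can be relabeled so that*

$$T:=\sum_k\big(\|r_k-e_k\|+|s_k-1|\big)\le CK\delta .$$

*Proof.* By (6), $\|q_k\|\le1+b'$. Since $r_k\cdot q_k=1$, we get $\|r_k\|\ge1-b'$. By (7), $s_k\ge1-a'-b'$. As $\sum_ks_k=K$, it follows that

$$\sum_k|s_k-1|\le2K(a'+b').$$

Summing (7) over $k$ gives $c\sum_k\phi(r_k)\le K(a'+b')$. Hence there are indices $j(k)$ with $\sum_k\|r_k-e_{j(k)}\|\le CK\delta$.

For $k\ne l$ we have $(r_k-r_l)\cdot q_k=1$, so $\|r_k-r_l\|>1/2$. Thus $j$ is injective on the set of $k$ with $\|r_k-e_{j(k)}\|\le1/4$. Extend this restriction to a permutation. Each remaining error exceeded $1/4$ and grows by at most $\sqrt2$, so the sum grows by at most a constant factor. □

*Proof of Theorem 1(i).* Use the labeling of Lemma 7. Since $B=B'R$, we have $B'-B=-B'\Delta$. As $B'$ is column stochastic,

$$\|\beta_k'-\beta_k\|_1\le\sum_j|\Delta_{j,k}|\le T.$$

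By (5), Markov's inequality and the net bound, with probability at least $1-e^{-K}/2$ we have $D^{-1}\sum_d|v\cdot\xi_d|\le C\|v\|$ for all $v$. On this event,

$$\frac1D\sum_d\|\theta_d'-\theta_d\|_1=\frac1{KD}\sum_{k,d}\big|s_k-1+(r_k-e_k)\cdot\xi_d\big|\le\frac{CT}K.\qquad\square$$

## A.2 Analysis of Algorithm 1

Assumption 1 is in force from now on, so the event of Lemma 6 holds w.o.p. The bounds below are uniform in $k$, $t$ and $d$. By a union bound, they hold simultaneously for all these indices.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $Z_i$ be independent centered $n\times n$ matrices with $\|Z_i\|\le u$, and let $v$ bound the norms of $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$. Then

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+ux/3}\Big).$$

Suppose that $n$ and the number of terms are polynomial in $K$, and that we only know $\|Z_i\|\lesssim u$ and $\mathbb E\|Z_i\|^2\le K^Cu^2$. Truncate at $L^Cu$ and recenter. This does not increase $v$, and by Cauchy–Schwarz it shifts the mean of the sum by $o(u)$. We obtain

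$$\Big\|\sum_iZ_i\Big\|\lesssim\sqrt v+u. \tag{8}$$

This includes the scalar case.

All entries of $X$ and $Y$ are $\lesssim1$. By (8), $\mu_k-1\lesssim V^{-1/2}$, and so $\|M^{-1}x_t-x_t\|\lesssim1$. Write row $t$ of $B$ as $(\ell_t/V)(\mathbf 1+\zeta_t)$ with $\zeta_t\perp\mathbf 1$. Thus $\ell_t$ is the mean entry of $M^{-1}x_t$. Again by (8), both $\ell_t-1$ and $\bar y_d-1$ are $\lesssim K^{-1/2}$. It follows that, w.o.p.,

$$\|\mathbf 1+\xi_d-y_d\|\lesssim1,\quad\ \|\mathbf 1+\zeta_t-x_t\|\lesssim1,\quad\ \mathbf 1+\xi_d\ge y_d/2,\quad\ \mathbf 1+\zeta_t\ge x_t/2. \tag{9}$$

In particular $\|\xi_d\|_\infty,\|\zeta_t\|_\infty\lesssim1$. By (8) and (9),

$$\|y_d-\mathbf 1\|^2-K/\alpha\lesssim\sqrt K,\qquad\|\xi_d\|^2-K/\alpha\lesssim\sqrt K, \tag{10}$$

and likewise for $x_t$ and $\zeta_t$, with $\eta$ in place of $\alpha$. Finally, (5) and (9) show that for a random $K\times K$ matrix $N$,

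$$\|N\xi_d\|_\infty\lesssim\|N\|\ \text{ if $N$ is independent of $y_d$},\qquad\|N\zeta_t\|_\infty\lesssim\|N\|\ \text{ if $N$ is independent of $x_t$}. \tag{11}$$

We view a matrix $A=\Pi A\Pi$ as an operator on $\mathbf 1^\perp$ and take inverses there. For $R=\mathbf 1\mathbf 1^\top/K+A$, we have $K\theta_d'=\mathbf 1+A\xi_d$, and row $t$ of $B'$ is $(\ell_t/V)(\mathbf 1+A^{-\top}\zeta_t)$. If all these vectors are non-negative, then $A$ defines an element of $\mathcal I(P)$, and

$$H_d'=1/K+\|A\xi_d\|^2/K^2. \tag{12}$$

**Lemma 8.** *For every $m\ge1$ there is $m'$ with the following property. Let $\tau>0$ be nonrandom, with $\tau\le a/L^{m'}$ in the document version of Algorithm 1, or $\tau\le b/L^{m'}$ in the term version. Then, w.o.p., the output corresponds to*

$$A^\circ=(1+\tau)^{\pm1}(\Pi+F^\circ),\qquad\|F^\circ\|\le\tau/L^m,$$

*with the plus sign in the document version and the minus sign in the term version. Moreover,*

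$$\mathbf 1+A^\circ\xi_d\ge\tfrac\tau2\mathbf 1,\qquad\mathbf 1+(A^\circ)^{-\top}\zeta_t\ge\tfrac\tau2\mathbf 1, \tag{13}$$

$$\|A^\circ\xi_d-\xi_d\|_\infty+\|(A^\circ)^{-\top}\zeta_t-\zeta_t\|_\infty\lesssim\tau. \tag{14}$$

*The power of $L$ implicit in (14) does not depend on $m$.*

*Proof.* We treat the document version. Since (9)–(11) are symmetric in terms and documents, the term version follows by exchanging their roles and exchanging $A^\circ$ with $(A^\circ)^{-\top}$.

STEP 1: We have $p\le Ch^\alpha$, so $Dp\le CKL^{-\alpha m'}$. Put $\omega=\sqrt{K(Dp+1)}$ and $\tilde y_d=y_d-\mathbf 1$. Write $U=\sum_dU_d$, where $U_d$ is $z_d\tilde y_d^\top$ with zero diagonal. The $U_d$ are independent and centered.

By (8), $\|z_d\|^2\lesssim Kp+1$. Therefore $\|U_d\|\le2\|z_d\|\|\tilde y_d\|\lesssim\omega$. Omitting the index $d$ on the right,

$$(U_dU_d^\top)_{k,l}=z_kz_l\sum_{j\ne k,l}\tilde y_j^2,\qquad(U_d^\top U_d)_{k,l}=\tilde y_k\tilde y_l\sum_{j\ne k,l}z_j^2.$$

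Both matrices have diagonal expectation, with entries at most $Kp/\alpha$. By (8), $\|U\|\lesssim\omega$ and $\|U-U_d\|\lesssim\omega$.

STEP 2: Decompose

$$U\xi_d=U_d\tilde y_d+U_d(\xi_d-\tilde y_d)+(U-U_d)\xi_d .$$

Entry $k$ of the first term is $z_{k,d}(\|\tilde y_d\|^2-\tilde y_{k,d}^2)$. The entries of the second term are $\lesssim\omega$ by (9), and those of the third are $\lesssim\omega$ by (11). Using (10), we get

$$\|U\xi_d-(K/\alpha)z_d\|_\infty\lesssim\omega.$$

The mean entry of $z_d$ is $\lesssim K^{-1/2}$, and $\Pi$ at most doubles the supremum norm. Consequently

$$\|F\|+\|F\xi_d-hz_d\|_\infty\lesssim\tau\omega/K.$$

Let $\tilde F=(\Pi+F)^{-\top}-\Pi$ when $\|F\|\le1/2$, and $\tilde F=0$ otherwise. This matrix depends only on $Y$, and $\|\tilde F\|\le2\|F\|$. By (11),

$$\|\tilde F\|+\|\tilde F\zeta_t\|_\infty\lesssim\tau\omega/K.$$

The powers of $L$ in these bounds do not depend on $\tau$, while $\omega/K\le C(L^{-\alpha m'/2}+K^{-1/2})$. So for large $m'$, the left sides of the last two displays are at most $\tau/L^m$ w.o.p.

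STEP 3: Take $F^\circ=F$. Since $h=6\tau$ and $p\to0$, (9) gives

$$1+\big((\Pi+F)\xi_d\big)_k\ge Y_{k,d}/2+h\,1\{Y_{k,d}\le h\}-hp-\tau/L\ge2\tau.$$

Thus every entry of $\mathbf 1+A^\circ\xi_d$ is at least $1+(1+\tau)(2\tau-1)\ge\tau$.

Next, $(A^\circ)^{-\top}\zeta_t=(\zeta_t+\tilde F\zeta_t)/(1+\tau)$ and $\zeta_t\ge-\mathbf 1$. So every entry of $\mathbf 1+(A^\circ)^{-\top}\zeta_t$ is at least $(\tau-\tau/L)/(1+\tau)\ge\tau/2$. This proves (13).

Finally, (14) follows from $\|F\xi_d\|_\infty\le7\tau$, $\|\tilde F\zeta_t\|_\infty\le\tau$, and $\|\xi_d\|_\infty,\|\zeta_t\|_\infty\lesssim1$. □

We record two consequences. First, by (10) and (12), w.o.p.

$$c\tau/K\le\pm(H_d^\circ-H_d)\le C\tau/K\quad\text{for all }d, \tag{15}$$

with the sign of Lemma 8. Second, (13) and (14) give $K\theta^\circ_{k,d}\ge\tau/2$ and $K\theta^\circ_{k,d}\lesssim1$. Hence there is a constant $C_*$ such that, w.o.p.,

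$$\text{(4) defines an element of }\mathcal I(P)\text{ for every }k\text{ and every }\varepsilon\le\tau/L^{C_*}. \tag{16}$$

## A.3 Proof of Theorem 1(ii)

*Proof.* The upper bounds follow from part (i) and $\rho_B\le2$. For the lower bounds, apply Lemma 8 with $m=1$ and $\tau=\max\{a,b\}/L^{m'}$, in the version corresponding to the larger of $a$ and $b$.

STEP 1: All entries of $\theta_d$ and $\theta_d^\circ$ are $\lesssim1/K$. Under any labeling,

$$|H_d^\circ-H_d|\le\big(\|\theta_d^\circ\|_\infty+\|\theta_d\|_\infty\big)\,\|\theta_d^\circ-\theta_d\|_1.$$

By (15), $\rho_\Theta\gtrsim\tau\gtrsim\delta$.

STEP 2: By Jensen's inequality, $|X_{t,1}-X_{t,j}|$ has mean at least $\mathbb E|X_{1,1}-1|>0$ for $j\ne1$. The same holds with $X_{t,j}$ replaced by its average over $j\ne1$. Apply (8) to the averages over $t$, and recall that $\mu_k-1\lesssim V^{-1/2}$. It follows that, w.o.p., $\beta_1$ is at $\ell^1$ distance at least a constant from every other topic and from their average.

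By (14), $\|\beta_k^\circ-\beta_k\|_1\lesssim\tau$. So the same separation holds for $B^\circ$, with some constant $c_2\le1$.

Apply (16) with $k=1$ and $\varepsilon=\min\{\tau/L^{C_*},\,c_2/(4K)\}$. Then $u\le c_2/4$, and

$$c_2u/2\le\|\beta_1'-\beta_1^\circ\|_1\le2u.$$

The distance from $\beta_1'$ to every other column of $B^\circ$ is at least $c_2-2u\ge c_2/2$. So $\beta_1'$ is at distance at least $c_2u/2$ from every column of $B^\circ$. Both $B'$ and $B^\circ$ come from elements of $\mathcal I(P)$, and the triangle inequality gives

$$\rho_B\ge c_2u/4\gtrsim\min\{1,K\delta\}.\qquad\square$$

## A.4 Proof of Theorem 2

*Proof.* The proof has four steps.

STEP 1 (An expansion): Let $w$ be any nonrandom vector with $\|w\|_\infty\le K^{-1/2}\|w\|$. We have $\mathbb E\xi_d\xi_d^\top=\nu\Pi$, where $\nu=K/(K\alpha+1)$ is bounded away from zero and infinity. Define

$$g=\sum_dw_d\xi_d,\qquad\Xi=\sum_dw_d(\xi_d\xi_d^\top-\nu\Pi),\qquad\kappa=\|g\|+\|\Xi\|+\Big(\sum_k\Xi_{k,k}^2\Big)^{1/2}.$$

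By (8), each $g_k$ and each $\Xi_{k,k}$ is $\lesssim\|w\|$. The summands of $\Xi$ have norm $\lesssim K|w_d|\le\sqrt K\|w\|$. By (5) and Cauchy–Schwarz, $\mathbb E[\|\xi_d\|^2(v\cdot\xi_d)^2]\le CK$ for unit $v$, so their variance parameter is at most $CK\|w\|^2$. Thus (8) gives

$$\kappa\lesssim\sqrt K\,\|w\|. \tag{17}$$

The same bound holds when the sums are restricted to a fixed subset of documents.

Since $K\theta_d'=s+R\xi_d$ and $\mathbf 1^\top R\xi_d=0$,

$$K^2H_d'=K+\|s-\mathbf 1\|^2+2(s-\mathbf 1)\cdot R\xi_d+\|R\xi_d\|^2.$$

Now use $\operatorname{tr}(R\Pi R^\top)=\|R\|_F^2-1-\|s-\mathbf 1\|^2/K$ and $1-\nu/K=\alpha\nu$. This yields

$$K^2\sum_dw_d(H_d'-H_d)=\nu\Big(\sum_dw_d\Big)\Big(\alpha\|s-\mathbf 1\|^2+\|R\|_F^2-K\Big)+\mathcal E, \tag{18}$$

where $\mathcal E=2(s-\mathbf 1)\cdot Rg+2\operatorname{tr}(\Delta\Xi)+\operatorname{tr}(\Delta\Xi\Delta^\top)$. In particular,

$$|\mathcal E|\le2|\operatorname{tr}(\Delta\Xi)|+2\kappa\big(\|s-\mathbf 1\|+\|s-\mathbf 1\|^2+\|\Delta\|_F^2\big). \tag{19}$$

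These formulas hold under any labeling. Under that of Lemma 7, each of $\|s-\mathbf 1\|$, $\|\Delta\|_F$ and $|\operatorname{tr}\Delta|$ is at most $T$, and $|\operatorname{tr}(\Delta\Xi)|\le\kappa T$. So

$$|\mathcal E|\le4\kappa(T+T^2),\qquad\|R\|_F^2-K\le2T+T^2. \tag{20}$$

In the rest of this proof $w_d=1/D$. Then $\kappa\lesssim\sqrt{K/D}$, so w.o.p. $\kappa$ is smaller than any given constant.

STEP 2 (Upper bound on $G^-$): By (6) and the inequality $x^{-2}\ge3-2x$ for $x>0$,

$$\|r_k\|^2\ge\|q_k\|^{-2}\ge1-2b'+2c\,\phi(q_k).$$

Put $\psi_k=\|r_k\|^2-1+3b'$ and $\Psi=\sum_k\psi_k$. Then

$$2c\,\phi(q_k)\le\psi_k,\qquad\|r_k-q_k\|^2=\|r_k\|^2+\|q_k\|^2-2\le\psi_k.$$

If $\psi_k\le c/4$, then $\|r_k\|\le2$ and $q_k$ is within $1/8$ of a coordinate vector. Two such indices $k\ne l$ cannot share that coordinate vector, because $r_k\cdot(q_k-q_l)=1$. For all other indices, $\|q_k-e_j\|\le3\le C\psi_k$ for every $j$. We can therefore relabel so that

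$$\|q_k-e_k\|\le\min\{C\psi_k,3\}\quad\text{for all }k.$$

Let $E=Q-I$. Then $\sum_k\|Ee_k\|\le C\Psi$ and $\|E\|_F^2\le C\Psi$. Since $\Delta=(R-Q^\top)+E^\top$, we also have $\|\Delta\|_F^2\le C\Psi$.

The identity $QR=I$ reads $\Delta=-E-E\Delta$. Hence

$$|\operatorname{tr}(\Delta\Xi)|\le\kappa\Big(\sum_k\|Ee_k\|+\|E\|_F\|\Delta\|_F\Big)\le C\kappa\Psi,$$

$$\|s-\mathbf 1\|\le\|E\mathbf 1\|+\|E\|_F\|s-\mathbf 1\|\le C\big(\Psi+\|s-\mathbf 1\|^2\big).$$

Substituting in (18) and (19) gives

$$K^2(H'-H)\ge\nu\big(\alpha\|s-\mathbf 1\|^2+\Psi-3Kb'\big)-C\kappa\big(\Psi+\|s-\mathbf 1\|^2\big)\ge-3\nu Kb'.$$

So $G^-(H)\le Cb/K$ w.o.p.

STEP 3 (Upper bounds on $G^+$): Use the labeling of Lemma 7. By (18) and (20), $K^2(H'-H)\le C(T+T^2)$. If $K\delta\ge1$, this gives $G^+(H)\le C\delta^2$.

Suppose instead that $K\delta$ is below a small constant, so that $T$ is small and in particular $T\le1/10$. Then $\phi(r_k)=\|r_k-s_ke_k\|$. Put $Z=\sum_k\phi(r_k)\le T$.

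Since $\sum_k(r_k-s_ke_k)=\mathbf 1-s$, we have $\|s-\mathbf 1\|\le Z$. Writing

$$\Delta=(R-\operatorname{diag}s)+\operatorname{diag}(s-\mathbf 1)$$

gives $\|\Delta\|_F\le2Z$ and $|\operatorname{tr}(\Delta\Xi)|\le\kappa Z$. By (19), $|\mathcal E|\le C\kappa Z$.

By (7) and $s_k\ge1/2$,

$$\|r_k\|^2\le(1+a')s_k\big[(1+a')s_k-c\,\phi(r_k)\big]\le(1+a')^2s_k^2-\tfrac c2\phi(r_k).$$

As $\sum_ks_k^2\le K+Z^2$, we get $\|R\|_F^2-K\le3Ka'+2Z^2-cZ/2$. Hence

$$K^2(H'-H)\le3\nu Ka'+Z\big(CZ+C\kappa-\nu c/2\big)\le3\nu Ka'.$$

So $G^+(H)\le Ca/K$ w.o.p.

STEP 4 (Lower bounds): Apply Lemma 8 with $m=1$. By (15), the term version with $\tau=b/L^{m'}$ gives $G^-(H)\gtrsim b/K$. The document version with $\tau=a/L^{m'}$ gives $G^+(H)\gtrsim a/K$. This completes (i) and (ii).

Now take $\tau=\max\{a,b\}/L^{m'}$ and $\varepsilon=\tau/L^{C_*}$, and apply (16). From (4),

$$H_d'-H_d^\circ\ge u^2(\theta^\circ_{k,d})^2-2\varepsilon\theta^\circ_{k,d}.$$

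Choose a topic $k$ whose average share $\bar\theta$ in $\Theta^\circ$ is at least $1/K$. If $K\delta\ge L^C$ with $C$ large, then $u^2/K\ge2\varepsilon$. Jensen's inequality and (15) then give

$$H'-H\ge\bar\theta\,(u^2\bar\theta-2\varepsilon)-C\tau/K\ge\varepsilon^2/4-C\tau/K\ge\varepsilon^2/8.$$

This completes (iii).

For (iv), given $d$, choose $k$ with $\theta^\circ_{k,d}\ge1/K$. Then $H_d'\ge(u/K)^2\gtrsim\delta^2$. The bound on $H_d$ follows from (10). □

## A.5 Proof of Theorem 3

*Proof.* Normalize $\|w\|=1$, so that $\sigma_w$ is of order $K^{-3/2}$. Since $\sum_dw_d=0$, equations (17), (18) and (20) give

$$G^\pm(\lambda_w)\lesssim K^{-3/2}\big(K\delta+(K\delta)^2\big).$$

Also, $K^2\lambda_w=\operatorname{tr}\Xi\lesssim\sqrt K$ by (3), (8) and (10). It remains to prove the lower bound, which we do by perturbing $A^\circ$ in the direction $\pm\Xi$.

STEP 1: We claim that, w.o.p.,

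$$\|\Xi\|_F^2\ge cK^2,\qquad\|\Xi\xi_d\|_\infty\lesssim\sqrt K. \tag{21}$$

Put $Z_d=\xi_d\xi_d^\top-\nu\Pi$ and $\Xi_{<d}=\sum_{i<d}w_iZ_i$. Then

$$\|\Xi\|_F^2=\sum_dw_d^2\|Z_d\|_F^2+2\sum_dw_d\operatorname{tr}(Z_d\Xi_{<d}).$$

By (10), the first sum is at least $cK^2$ w.o.p. The terms of the second sum are martingale differences. By (10) and (17),

$$|w_d\operatorname{tr}(Z_d\Xi_{<d})|\le|w_d|\big(\|\xi_d\|^2+\nu K\big)\|\Xi_{<d}\|\lesssim|w_d|K^{3/2}.$$

They are also bounded deterministically by $|w_d|K^C$. Truncate them at $|w_d|K^{3/2}L^C$ and subtract conditional means. The expected total change is smaller than every power of $1/K$. Azuma's inequality then shows that the second sum is $\lesssim K^{3/2}$. This proves the first claim.

For the second claim, write

$$\Xi\xi_d=w_d(\|\xi_d\|^2-\nu)\xi_d+(\Xi-w_dZ_d)\xi_d.$$

The entries of the first term are $\lesssim K|w_d|\le\sqrt K$. Those of the second are $\lesssim\sqrt K$ by (11) and (17).

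STEP 2: We will choose a constant $m_0$ and then a constant $m$. Apply Lemma 8, in the version corresponding to the larger of $a$ and $b$, with

$$\tau=\min\big\{\max\{a,b\},K^{-1/2}\big\}/L^{m'}.$$

Put

$$\varepsilon=\tau/L^{m_0},\qquad W=\pm\varepsilon\,\Xi/\sqrt K,\qquad A=(\Pi+W)A^\circ.$$

Since $W$ is symmetric, $A^{-\top}=(\Pi+\tilde W)(A^\circ)^{-\top}$ with $\tilde W=(\Pi+W)^{-1}-\Pi$. Both $W$ and $\tilde W$ depend only on $Y$. By (11), (17) and (21),

$$\|W\|+\|\tilde W\|+\|W\xi_d\|_\infty+\|\tilde W\zeta_t\|_\infty\lesssim\varepsilon.$$

By (14), the vectors $A^\circ\xi_d-\xi_d$ and $(A^\circ)^{-\top}\zeta_t-\zeta_t$ have Euclidean norm $\lesssim\tau\sqrt K\le1$. Therefore

$$\|A\xi_d-A^\circ\xi_d\|_\infty+\|A^{-\top}\zeta_t-(A^\circ)^{-\top}\zeta_t\|_\infty\lesssim\varepsilon.$$

The power of $L$ here depends on neither $m$ nor $m_0$. Fix $m_0$ so that the left side is at most $\tau/2$ w.o.p. By (13), $A$ then defines an element of $\mathcal I(P)$ for either sign of $W$.

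STEP 3: By (12), $K^2\lambda_w'=\operatorname{tr}(A\Xi A^\top)$. Let $\vartheta$ be the scalar factor of $A^\circ$, which is $1+\tau$ or its inverse. Then $A=\vartheta(\Pi+W+F^\circ+WF^\circ)$, so

$$K^2(\lambda_w'-\lambda_w)=2\vartheta^2\operatorname{tr}(W\Xi)+(\vartheta^2-1)\operatorname{tr}\Xi+\mathcal R,$$

where

$$|\mathcal R|\le CK\|\Xi\|\big(\|F^\circ\|+\|W\|^2\big)\lesssim\varepsilon K^{3/2}\big(L^{m_0-m}+\varepsilon\big).$$

The first term equals $\pm2\vartheta^2\varepsilon\|\Xi\|_F^2/\sqrt K$. By (21), it has the chosen sign and absolute value at least $c\varepsilon K^{3/2}$. The second term is $\lesssim\tau\sqrt K$. If $m$ is large enough, the first term dominates the other two. Hence, w.o.p.,

$$G^\pm(\lambda_w)\ge c\varepsilon K^{-1/2}\gtrsim\min\{K\delta,\sqrt K\}\,\sigma_w.\qquad\square$$

## A.6 Proof of Corollary 4

*Proof.* Each bound in Theorems 2 and 3 has the form $U\le\varphi$ or $U\ge\varphi$, and holds outside an event $\mathcal B$ whose probability $p_K$ is smaller than every power of $1/K$. Here $U\ge0$, the number $\varphi$ is nonrandom, and $U\le K^C\varphi$ always. (For the bound on $\lambda_w$, take $U=|\lambda_w|$.)

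Whatever the document lengths, $\mathbb E\,\mathbb P(\mathcal B\mid\mathcal C)=p_K$. By Markov's inequality, $\mathbb P(\mathcal B\mid\mathcal C)\le\sqrt{p_K}$ with probability at least $1-\sqrt{p_K}$. On this event, an upper bound gives

$$\mathbb E[U\mid\mathcal C]\le(1+K^C\sqrt{p_K})\,\varphi,$$

and a lower bound gives $\mathbb E[U\mid\mathcal C]\ge(1-\sqrt{p_K})\,\varphi$. The last sentence of the corollary follows from (2). □
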